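\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cobs}{C_{\mathrm{obs}}}

\title{Sharp growth of the observability constant for the 1d wave equation with a potential and applications to Neumann boundary controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the wave equation on $(0,1)$ with a potential depending on space and time, a Dirichlet condition at one end and an observed Neumann end. For every $T\geq2$ and large $M$, we prove that the worst observability constant among potentials bounded by $M$ is comparable to $e^{4\sqrt M}/\sqrt M$, uniformly in $T$. For potentials of norm at most $M$ in space-time $L^p$, $2\leq p<\infty$, its logarithm is of exact order $M^{p/(2p-1)}$, and we compute the leading coefficient when $T=2$. For $p<2$, no bound in terms of the $L^p$ norm exists. The $L^p$ estimate rests on a two-variable Gronwall inequality, which we derive from an inequality of Bliss. Controllability results follow. This sharpens and extends the bound $Ce^{C\sqrt M}$ obtained by Claret in 2024 for bounded potentials and $T>2$.
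\end{abstract}

\section{Introduction and main results}

Throughout, $\Omega=(0,1)$, $Q_T=\Omega\times(0,T)$, $\Box=\partial_{tt}-\partial_{xx}$, and all functions are real-valued. The space $H^1_{(0)}(\Omega)$ consists of the $z\in H^1(\Omega)$ vanishing at $0$, with norm $\|z'\|_{L^2(\Omega)}$, and $H^{-1}_{(0)}(\Omega)$ is its dual. We set
\[
\HH=L^2(\Omega)\times H^{-1}_{(0)}(\Omega),\quad \VV=H^1_{(0)}(\Omega)\times L^2(\Omega),\quad
\mathcal Y=\mathcal C^0([0,T];H^1_{(0)}(\Omega))\cap\mathcal C^1([0,T];L^2(\Omega)).
\]
Given $A,B\in L^2(Q_T)$ and $(\varphi_0,\varphi_1)\in\HH$, let $\varphi$ be the solution by transposition (see Section \ref{s:wp}) of
\begin{equation}\tag{$\star$}\label{adj}
\left\{\begin{aligned}
&\Box\varphi+A\varphi=B, && Q_T,\\
&\varphi(0,\cdot)=0,\quad\partial_x\varphi(1,\cdot)=0, && (0,T),\\
&(\varphi(\cdot,0),\partial_t\varphi(\cdot,0))=(\varphi_0,\varphi_1), && \Omega.
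\end{aligned}\right.
\end{equation}
We write $\Cobs(T,A)\in(0,\infty]$ for the smallest constant such that
\begin{equation}\tag{Obs}\label{obs}
\|(\varphi_0,\varphi_1)\|_{\HH}^2\leq\Cobs(T,A)\Big(\|\varphi(1,\cdot)\|^2_{L^2(0,T)}+\|B\|^2_{L^2(Q_T)}\Big)
\end{equation}
for all $(\varphi_0,\varphi_1)$ and $B$. For $1\leq p\leq\infty$, the worst case among potentials of a given size is
\[
\mathfrak C_p(T,M)=\sup\big\{\Cobs(T,A);\ A\in L^2(Q_T),\ \|A\|_{L^p(Q_T)}\leq M\big\}.
\]
Claret \cite[Theorem 1]{Cla} proved that $\mathfrak C_\infty(T,M)\leq C_Te^{C_T\sqrt M}$ for $T>2$, with an unspecified constant $C_T$. Our first result determines $\mathfrak C_\infty$ up to a numerical factor.

\begin{theorem}\label{th1}
There are absolute constants $c,C,M_0>0$ such that, for every $T\geq2$ and $M\geq M_0$,
\[
c\,\frac{e^{4\sqrt M}}{1+\sqrt M}\leq\mathfrak C_\infty(T,M)\leq C\,\frac{e^{4\sqrt M}}{1+\sqrt M}.
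\]
The upper bound holds for every $M\geq0$.
\end{theorem}

Thus, for large $M$, observing beyond time $2$ improves the worst case by at most a bounded factor. For $T<2$, it is classical that \eqref{obs} already fails when $A=0$.

Our second result covers the other Lebesgue spaces. For $1<p<\infty$, let
\begin{equation}\label{Lp}
L_p=\frac{(p-1)^{p-1}}{p^p}\,\frac{\Gamma(2p)}{\Gamma(p)^2},\qquad \kappa_p=2\Big(\frac{L_p}{2}\Big)^{\frac1{2p-1}}.
\end{equation}

\begin{theorem}\label{th2}
Let $T\geq2$.
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ such that, for $2\leq p<\infty$ and $M\geq0$,
\[
\mathfrak C_p(T,M)\leq C(1+M)^6\exp\big(\kappa_pM^{\frac p{2p-1}}\big).
\]
\item[(ii)] For $2\leq p<\infty$,
\[
\liminf_{M\to\infty}M^{-\frac p{2p-1}}\ln\mathfrak C_p(T,M)\geq\Big(\frac2{\min(T,3)}\Big)^{\frac1{2p-1}}\kappa_p.
\]
In particular, $\ln\mathfrak C_p(2,M)\sim\kappa_pM^{\frac p{2p-1}}$ as $M\to\infty$.
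\item[(iii)] For $1\leq p<2$ and $M>0$, $\mathfrak C_p(T,M)=\infty$.
\end{enumerate}
\end{theorem}

For instance $\kappa_2=6^{1/3}$, and $\kappa_p\to4$ as $p\to\infty$. The power $p/(2p-1)$ is optimal for each $T\geq2$, and $\kappa_p$ is the smallest coefficient valid for all $T>2$. For finite $p$ and a fixed $T>2$, we do not obtain the exact coefficient; the ratio of our two bounds on it is at least $(2/3)^{1/3}>0.87$. All our lower bounds use $B=0$.

Bounds of the form $Ce^{C\sqrt M}$ in one dimension go back to Zuazua \cite{Zua}, who exchanged the roles of $x$ and $t$ in the energy estimate. That method is adapted to \eqref{adj} in \cite{Cla}. Ervedoza, Imba, Mercado and Osses \cite{EIMO} recently obtained a bound of the same form for speeds of bounded variation and Dirichlet conditions. In any dimension, Duyckaerts, Zhang and Zuazua \cite{DZZ} obtain $Ce^{CM^{2/3}}$ for the Dirichlet problem under a multiplier condition, and they also treat potentials in $L^\infty(0,T;L^p(\Omega))$. In the opposite direction, Yax \cite[Proposition 1.11]{Yax} proves a lower bound $cT^{-1}e^{c\sqrt M}$ for internal observation on closed manifolds, so the power $1/2$ is known to be optimal in that setting. To our knowledge, none of these works identifies the coefficient in the exponential, the prefactor, or the dependence on $\|A\|_{L^p(Q_T)}$ for finite $p$.

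We keep the sidewise propagation of \cite{Zua}, but replace energy estimates by pointwise integral inequalities on two characteristic triangles. For bounded potentials, these are solved by the classical Riemann function. For unbounded potentials, the main new tool is Proposition \ref{wendroff}, an $L^p$ version of Wendroff's inequality \cite{BB}. A related growth problem is solved by Balan, Chen and Wang \cite{BCW} for bounded potentials with a prescribed modulus of continuity in time. Proposition \ref{wendroff} requires neither assumption.

By duality, Theorems \ref{th1} and \ref{th2} also describe the worst cost of Neumann null controls (Proposition \ref{cost}). They further apply to the semi-linear equation
\begin{equation}\tag{$\star\star$}\label{nl}
\left\{\begin{aligned}
&\Box y+h(x,t)f(y)=0, && Q_T,\\
&y(0,\cdot)=0,\quad\partial_xy(1,\cdot)=v, && (0,T),\\
&(y(\cdot,0),\partial_ty(\cdot,0))=(u_0,u_1), && \Omega.
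\end{aligned}\right.
\end{equation}

\begin{theorem}\label{th3}
Let $T\geq2$, $2\leq p\leq\infty$ and $h\in L^p(Q_T)$. There is $\beta>0$, depending only on $T$, $p$ and $\|h\|_{L^p(Q_T)}$, with the following property. If $f\in\mathcal C^1(\mathbb R)$ satisfies
\begin{equation}\tag{H}\label{H}
\limsup_{|r|\to\infty}\frac{|f(r)|}{|r|\ln^{2-1/p}|r|}<\beta,
\end{equation}
then for all $(u_0,u_1),(z_0,z_1)\in\VV$ there are $v\in L^2(0,T)$ and a solution $y\in\mathcal Y$ of \eqref{nl} with $(y(\cdot,T),\partial_ty(\cdot,T))=(z_0,z_1)$.
\end{theorem}

The case $h=1$, $p=\infty$, $T>2$ is \cite[Theorem 2]{Cla}. In that case, Cannarsa, Komornik and Loreti \cite{CKL} allow a slightly faster growth of $f$, with Dirichlet controls. Theorem \ref{th3} adds unbounded coefficients and the time $T=2$.

\medskip
\noindent\textbf{Outline.} Section \ref{s2} sets up the linear equation and the integral inequalities. The upper bounds are proved in Section \ref{s3} and the lower bounds in Section \ref{s4}. Section \ref{s5} contains the applications, and Section \ref{s6} lists some open questions.

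\section{Linear wave equation with mixed boundary conditions}\label{s2}

\subsection{Existence and uniqueness for potentials in $L^2(Q_T)$}\label{s:wp}

We begin with the controlled equation
\begin{equation}\label{lin}
\Box y+Ay=G\ \text{ in }Q_T,\qquad y(0,\cdot)=0,\quad\partial_xy(1,\cdot)=v,\qquad(y(\cdot,0),\partial_ty(\cdot,0))=(u_0,u_1).
\end{equation}
For bounded $A$, it has a unique weak solution $y\in\mathcal Y$, and by \cite[Theorem 4]{Cla}
\begin{equation}\label{energy}
\|y\|_{\mathcal Y}\leq C_Te^{C_T\|A\|_{\infty}^{1/2}}\big(\|(u_0,u_1)\|_{\VV}+\|G\|_{L^1(0,T;L^2(\Omega))}+\|v\|_{L^2(0,T)}\big).
\end{equation}
Since $\|(Ay)(\cdot,t)\|_{L^2}\leq\|A(\cdot,t)\|_{L^2}\|y(\cdot,t)\|_{H^1_{(0)}}$, Picard iteration from the case $A=0$ extends existence and uniqueness to $A\in L^2(Q_T)$. The same holds backward in time.

We turn to \eqref{adj}. There is a unique $\Phi\in L^2(\Omega)$ with $\langle\varphi_1,z\rangle=-\int_\Omega\Phi z'$ for all $z\in H^1_{(0)}(\Omega)$, and $\|\varphi_1\|_{H^{-1}_{(0)}}=\|\Phi\|_{L^2}$. Define $F\in L^2_{\rm loc}(\mathbb R)$ by
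\[
F(\pm x)=\tfrac12\big(\Phi(x)\pm\varphi_0(x)\big)\quad(x\in\Omega),\qquad F(s+2)=-F(s).
\]
We extend any $H\in L^1(Q_T)$ to $\mathbb R\times(0,T)$, oddly about $x=0$ and evenly about $x=1$, and set
\[
\mathcal DH(x,t)=\frac12\int_0^t\int_{|x'-x|<t-s}H(x',s)\dd x'\dd s.
\]
This function is continuous, and $\|\mathcal DH(\cdot,t)\|_\infty\leq C_T\|H\|_{L^1(Q_t)}$. D'Alembert's formula for \eqref{adj} reads
\begin{equation}\label{dal}
\varphi(x,t)=F(t+x)-F(t-x)+\mathcal DH(x,t),\qquad H=B-A\varphi.
\end{equation}
Picard iteration in $\mathcal C^0(\overline{Q_T})$ for the unknown $\mathcal DH$ shows that \eqref{dal} has a unique solution $\varphi\in L^2(Q_T)$, and that it propagates with speed at most one. Its trace is
\begin{equation}\label{trace}
g(t):=\varphi(1,t)=2F(t+1)+\mathcal DH(1,t),\qquad g\in L^2(0,T).
\end{equation}

The right-hand sides of \eqref{dal} and \eqref{trace} depend continuously on $(F,H)\in L^2(-1,1)\times L^1(Q_T)$. They give a smooth solution of $\Box\varphi=H$ when $F$ and $H$ are test functions. It therefore suffices to check the identities of this section in the smooth case. For example, if $y\in\mathcal Y$ solves \eqref{lin} and $y(\cdot,T)=\partial_ty(\cdot,T)=0$, integration by parts gives
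\begin{equation}\label{green}
\int_{Q_T}(yB-\varphi G)\dd x\dd t-\int_0^Tgv\dd t=\int_\Omega\varphi_0u_1\dd x-\langle\varphi_1,u_0\rangle,
\end{equation}
because $y\Box\varphi-\varphi\Box y=yB-\varphi G$. With $v=0$, this says that $\varphi$ is the solution by transposition of \cite[Definition 2]{Cla}.

\subsection{Integral inequalities on two characteristic triangles}

Let $T\geq2$. We use the coordinates
\[
\xi=\frac{1-t+x}2,\qquad\eta=\frac{1-t-x}2,\qquad\text{so that}\quad\Box=\partial_\xi\partial_\eta,\quad\dd\xi\dd\eta=\tfrac12\dd x\dd t.
\]
Norms on subsets of $Q_T$ always refer to $\mathrm dx\dd t$. The disjoint triangles
\begin{align*}
D_1&=\{|t-1|<x<1\}=\{\eta<0<\xi,\ \xi-\eta<1\},\\
D_2&=\{x>0,\ t>0,\ x+t<1\}=\{0<\eta<\xi,\ \xi+\eta<1\}
\end{align*}
have area at most $1$ and share the side $\eta=0$. On $\overline{D_1}$ and $\overline{D_2}$ respectively, define the positive operators
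\[
\G_1H(\xi,\eta)=\int_{D_1\cap\{\xi'>\xi,\ \eta'<\eta\}}H\dd\xi'\dd\eta',\qquad
\G_2H(\xi,\eta)=\int_\eta^\xi\int_0^\eta H\dd\eta'\dd\xi'.
\]

\begin{lemma}\label{reduction}
Let $2\leq p\leq\infty$ and $\|A\|_{L^p(Q_T)}\leq M$. Let $\varphi$ solve \eqref{adj} with $\|g\|_{L^2(0,T)}\leq1$ and $\|B\|_{L^2(Q_T)}\leq1$. Set
\[
g_1=\tfrac12g(2-2\xi)+\tfrac12g(-2\eta)\ \text{ in }D_1,\qquad g_2=\tfrac12g(2-2\xi)-\tfrac12g(2-2\eta)\ \text{ in }D_2.
\]
Then $\big\||B|+|Ag_j|\big\|_{L^1(D_j)}\leq1+M$ for $j=1,2$. The functions $w=\varphi-g_1$ and $u=\varphi-g_2$ are continuous on $\overline{D_1}$ and $\overline{D_2}$. With $a=2\|w\|_\infty+1+M$, they satisfy
\begin{gather}
|w|\leq\G_1(|B|+|Ag_1|)+\G_1(|A||w|),\label{I1}\\
|u|\leq a+\G_2(|A||u|),\label{I2}\\
\|(\varphi_0,\varphi_1)\|_{\HH}\leq4a+2\|u_{|t=0}\|_{L^2(\Omega)}+\|Z\|_{L^2(\Omega)},\quad\text{where }Z(x)=\int_{D_2\cap\{x'>x\}}|Au|\dd x'\dd t.\label{I3}
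\end{gather}
\end{lemma}

\begin{proof}
For fixed $x$, each $g_j$ is half the sum or difference of two translates of $g$. Its $L^2$ norm in $t$ is thus at most $1$, and $\|g_j\|_{L^2(D_j)}\leq1$. As $\|A\|_{L^2(D_j)}\leq M$, the $L^1$ bound follows.

D'Alembert's formula in the variable $x$, with Cauchy data $(g,0)$ on $x=1$, gives $w=-\G_1H$. This proves \eqref{I1}. Let $w_0(\xi)$ be the value of $w$ on $\eta=0$. Integrate $\partial_\xi\partial_\eta\varphi=H$ over $(\eta,\xi)\times(0,\eta)$. The corner $(\eta,\eta)$ lies on $x=0$, and the two corners $(\xi,0)$, $(\eta,0)$ lie in $\overline{D_1}$. The terms $g(0)$ cancel and we find
\[
u=w_0(\xi)-w_0(\eta)+\G_2H,
\]
which proves \eqref{I2}. On $t=0$, the same computation gives $\varphi_0(x)=\frac12g(1-x)-\frac12g(1+x)+u_{|t=0}(x)$. Hence $\|\varphi_0\|_{L^2}\leq1+\|u_{|t=0}\|_{L^2}$.

Finally, $\varphi_0(x)-\Phi(x)=2F(2-x)$, so \eqref{trace} at time $1-x$ reads
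\[
\varphi_0(x)-\Phi(x)=g(1-x)+2w_0\Big(\frac{1+x}2\Big)-\int_{D_2\cap\{x'-t>x\}}H\dd x'\dd t.
\]
Thus $\|\varphi_0-\Phi\|_{L^2}\leq1+a+\|Z\|_{L^2}$. Since $a\geq1$, \eqref{I3} follows.
\end{proof}

The $n$-th power of $z\mapsto\G_j(|A|z)$ is an integral over $n$ points ordered in $\eta$. Its norm on bounded functions is therefore at most $\|A\|_{L^1(D_j)}^n/n!$. Consequently, \eqref{I1} and \eqref{I2} can be iterated, and the remainders tend to zero.

\section{Observability estimates}\label{s3}

By homogeneity, it is enough to bound $\|(\varphi_0,\varphi_1)\|_{\HH}$ under the assumptions of Lemma \ref{reduction}. In this section, $C$ denotes absolute constants.

\subsection{Bounded potentials}

For $m\in\{0,2\}$ and $z\geq0$, the asymptotic formula $I_m(z)\sim e^z/\sqrt{2\pi z}$ for the modified Bessel functions gives
\begin{equation}\label{bessel}
E_m(z):=\sum_{n\geq0}\frac{(z/2)^{2n}}{n!\,(n+m)!}=\Big(\frac2z\Big)^mI_m(z)\leq\frac{Ce^z}{(1+z)^{m+1/2}}.
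\end{equation}
For $\lambda\geq1$ and $0\leq\rho\leq1$, we have $\lambda\leq(1+\lambda\rho)(1+\lambda(1-\rho))$. Hence
\begin{equation}\label{elem}
\frac{e^{\lambda\rho}}{(1+\lambda\rho)^\alpha}\leq C\lambda^{-\alpha}e^\lambda e^{-\lambda(1-\rho)/2},\qquad0\leq\alpha\leq\tfrac52.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem \ref{th1}]
Let $\lambda=\max(1,\sqrt M)$, so that $|A|\leq\lambda^2$.

\emph{Step 1: the triangle $D_1$.} The kernel of $\G_1^{n+1}$ is $[(\xi'-\xi)(\eta-\eta')]^n/(n!)^2$. Iterating \eqref{I1}, we obtain, in the variables $(x,t)$,
\[
|w(x,t)|\leq\frac12\int_0^{1-x}\int_{-s}^sE_0\big(\lambda\sqrt{s^2-\tau^2}\big)\,\big(|B|+\lambda^2|g_1|\big)(x+s,t+\tau)\dd\tau\dd s.
\]
Termwise integration gives $\int_{-s}^sE_0(\lambda\sqrt{s^2-\tau^2})\dd\tau=2\sinh(\lambda s)/\lambda$. By \eqref{bessel} and \eqref{elem}, the $L^2(-s,s)$ norm $k(s)$ of this kernel therefore satisfies
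\[
k(s)\leq\big(\lambda^{-1}e^{\lambda s}E_0(\lambda s)\big)^{1/2}\leq C\lambda^{-3/4}e^\lambda e^{-\lambda(1-s)/2}.
\]
The $L^2$ norm in $t$ of $g_1$ is at most $1$ for each $x$. It follows that $\|w\|_\infty\leq\|k\|_{L^2(0,1)}+\lambda^2\|k\|_{L^1(0,1)}$, whence
\begin{equation}\label{a}
a\leq C\lambda^{1/4}e^\lambda.
\end{equation}

\emph{Step 2: the triangle $D_2$.} Direct integration gives
\[
\G_21=(\xi-\eta)\eta\leq\frac{\xi^2-\eta^2}2,\qquad
\G_2\big[(\xi^2-\eta^2)(\xi\eta)^n\big]=\frac{(\xi^2-\eta^2)(\xi\eta)^{n+1}}{(n+1)(n+3)}.
\]
Since $\xi^2-\eta^2=x(1-t)\leq x$, we deduce that $\G_2^{n+1}1\leq x(\xi\eta)^n/(n!\,(n+2)!)$. Moreover,
\[
\rho:=2\sqrt{\xi\eta}=\sqrt{(1-t)^2-x^2}\leq1-t-x^2/2.
\]
We iterate \eqref{I2} and use \eqref{bessel} and \eqref{elem} again:
\[
|u|\leq a\big(1+\lambda^2xE_2(\lambda\rho)\big)\leq Ca\big(1+\lambda^{-1/2}e^\lambda\,x\,e^{-\lambda t/2-\lambda x^2/4}\big).
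\]
Consequently,
\[
\|u_{|t=0}\|_{L^2}\leq Ca\big(1+\lambda^{-5/4}e^\lambda\big),\qquad Z(x)\leq Ca\big(\lambda^2+\lambda^{-1/2}e^\lambda e^{-\lambda x^2/4}\big).
\]
By \eqref{I3} and \eqref{a}, $\|(\varphi_0,\varphi_1)\|_{\HH}\leq Ca\lambda^{-3/4}e^\lambda\leq C\lambda^{-1/2}e^{2\lambda}$. Squaring gives the result.
\end{proof}

\subsection{A two-variable Gronwall inequality}

Let $V\geq0$ be integrable on $\Pi=(0,X)\times(0,Y)$, and set
\[
\mathcal R(V)=1+\sum_{n\geq1}\int_{\substack{0<\xi_1<\dots<\xi_n<X\\0<\eta_1<\dots<\eta_n<Y}}\ \prod_{i=1}^nV(\xi_i,\eta_i)\dd\xi_i\dd\eta_i.
\]
Then $\mathcal R(V)=U(X,Y)$, where $U$ solves $U(\xi,\eta)=1+\int_0^\xi\int_0^\eta VU$. The $n$-th term is at most $(\int_\Pi V)^n/n!$. This gives Wendroff's bound $\ln\mathcal R(V)\leq\int_\Pi V$, and shows that $\mathcal R$ is continuous for the $L^1$ norm.

\begin{proposition}\label{wendroff}
For $1<p<\infty$ and every nonnegative $V\in L^p(\Pi)$,
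\[
\ln\mathcal R(V)\leq\Big(L_p\,(XY)^{p-1}\int_\Pi V^p\dd\xi\dd\eta\Big)^{\frac1{2p-1}}.
\]
\end{proposition}

We use the following theorem of Bliss \cite{Bli}. Let $1<r<q<\infty$ and $\alpha=q/r-1$. If $\Psi$ is nondecreasing and locally absolutely continuous on $[0,\infty)$, with $\Psi(0)=0$, then
\begin{equation}\label{bliss}
\int_0^\infty\Psi^qz^{\alpha-q}\dd z\leq K\Big(\int_0^\infty(\Psi')^r\dd z\Big)^{q/r},\qquad
K=\frac1{q-\alpha-1}\left(\frac{\alpha\,\Gamma(q/\alpha)}{\Gamma(1/\alpha)\,\Gamma((q-1)/\alpha)}\right)^\alpha.
\end{equation}

\begin{proof}[Proof of Proposition \ref{wendroff}]
Let $p'=p/(p-1)$, $r=2-1/p$ and $q=p'+1$. Then
\[
(r-1)p'=1,\quad\frac qr=p',\quad\frac1r+\frac1q=1,\quad\alpha=\frac1{p-1},\quad\alpha-q=-2,\quad K^{p-1}=\frac{\Gamma(2p-1)}{\Gamma(p)^2}.
\]
By density, we may take $V$ continuous with compact support in $\Pi$. We extend it by zero for $\eta\geq Y$. Then $\partial_\eta U=\int_0^\xi VU$ is nonnegative, and it vanishes for $\xi=0$ and for $\eta\geq Y$.

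Fix $\sigma>0$ and put $z=e^{\sigma\eta}$. Define $\Psi(\xi,z)=U(\xi,\eta)$ for $z\geq1$ and $\Psi(\xi,z)=z$ for $0\leq z\leq1$. This function is bounded, and it is Lipschitz and nondecreasing in $z$. Set
\[
N(\xi)=\int_0^\infty(\partial_z\Psi)^r\dd z,\qquad\text{so that }N(0)=1.
\]
We have $\partial_\xi\partial_z\Psi=V\Psi/(\sigma z)$ for $z>1$, and $\partial_\xi\partial_z\Psi=0$ for $z<1$. H\"older's inequality for the measure $\mathrm dz/(\sigma z)=\mathrm d\eta$ yields
\[
N'(\xi)=r\int_1^\infty V\Psi(\partial_z\Psi)^{r-1}\frac{\mathrm dz}{\sigma z}
\leq r\|V(\xi,\cdot)\|_{L^p(0,Y)}\Big(\int_0^\infty\Psi^{q-1}\partial_z\Psi\,\frac{\mathrm dz}{\sigma z}\Big)^{1/p'}.
\]
Since $\Psi^q/z$ tends to zero at $0$ and at infinity, an integration by parts and \eqref{bliss} give
\[
\int_0^\infty\Psi^{q-1}\partial_z\Psi\,\frac{\mathrm dz}z=\frac1q\int_0^\infty\frac{\Psi^q}{z^2}\dd z\leq\frac KqN^{p'}.
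\]
Therefore $N'\leq r\,(K/(q\sigma))^{1/p'}\|V(\xi,\cdot)\|_{L^p(0,Y)}\,N$. On the other hand,
\[
U(X,Y)=\int_0^{e^{\sigma Y}}\partial_z\Psi(X,z)\dd z\leq N(X)^{1/r}e^{\sigma Y/q}.
\]
We integrate the differential inequality and apply H\"older's inequality in $\xi$. With $s=\sigma Y/q$, this leads to
\[
\ln U(X,Y)\leq s+b\,s^{-1/p'},\qquad b=\Big(\frac{KXY}{q^2}\Big)^{1/p'}\Big(\int_\Pi V^p\Big)^{1/p}.
\]
The infimum over $s>0$ is $q(b/p')^{1/r}$. Its $(2p-1)$-th power equals $qK^{p-1}(p')^{-p}(XY)^{p-1}\int_\Pi V^p$, and $qK^{p-1}(p')^{-p}=L_p$.
\end{proof}

\subsection{Unbounded potentials}

\begin{proof}[Proof of Theorem \ref{th2}(i)]
Set $\Lambda_j=\frac12\big(L_p\|A\|^p_{L^p(D_j)}\big)^{1/(2p-1)}$. Consider a rectangle in the coordinates $(\xi,\eta)$ whose sides satisfy $X+Y\leq1$, and take any of its corners as the origin. Since $XY\leq1/4$ and $\mathrm d\xi\dd\eta=\frac12\mathrm dx\dd t$, Proposition \ref{wendroff} gives, on this rectangle,
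\begin{equation}\label{rect}
\mathcal R(|A|\one_{D_j})\leq e^{\Lambda_j}.
\end{equation}

By Lemma \ref{reduction}, $|w|\leq1+M+\G_1(|A||w|)$. We iterate this inequality at a point $P\in\overline{D_1}$. The $n$-th term is an integral over points $P_1,\dots,P_n\in D_1$ such that $\xi$ increases and $\eta$ decreases along $P,P_1,\dots,P_n$. Once the last point is fixed, the others lie in the rectangle with opposite corners $P$ and $P_n$, for which $X+Y=x(P_n)-x(P)\leq1$. Summing over $n$ and using \eqref{rect}, we get
\[
\|w\|_\infty\leq(1+M)\big(1+\|A\|_{L^1(D_1)}e^{\Lambda_1}\big),\qquad\text{hence}\quad a\leq3(1+M)^2e^{\Lambda_1}.
\]
When \eqref{I2} is iterated at $(\xi,\eta)\in\overline{D_2}$, both coordinates of the successive points decrease. These points lie in $(0,\xi)\times(0,\eta)$, and $\xi+\eta\leq1$. Thus $\|u\|_\infty\leq ae^{\Lambda_2}$ and $Z\leq Mae^{\Lambda_2}$. Now \eqref{I3} gives
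\[
\|(\varphi_0,\varphi_1)\|_{\HH}^2\leq C(1+M)^6e^{2(\Lambda_1+\Lambda_2)}.
\]
As $D_1$ and $D_2$ are disjoint, concavity yields $2(\Lambda_1+\Lambda_2)\leq2(L_pM^p/2)^{1/(2p-1)}=\kappa_pM^{p/(2p-1)}$.
\end{proof}

\section{Optimality of the estimates}\label{s4}

We start from a solution with separated variables that grows from $x=1$ towards $x=0$. We then change the potential in $D_2$. This causes a second growth, backward in time, and leaves the observation unchanged.

\begin{lemma}\label{glue}
Let $T\geq2$, and let $\alpha_1(x)$, $\alpha_2(t)$ and $A^\flat(x)$ be bounded. Assume that
\[
\phi''=\alpha_1\phi\ \text{ in }\Omega,\qquad\phi(0)=\phi'(1)=0,\qquad\phi(1)=1,\qquad\theta''=\alpha_2\theta\ \text{ in }(0,T).
\]
Set $A^\sharp=\alpha_1-\alpha_2$ and $S=(A^\sharp-A^\flat)\theta\phi\one_{D_2}$. Let $A=A^\flat$ in $D_2$ and $A=A^\sharp$ elsewhere. Then \eqref{adj} with $B=0$ has a solution $\varphi=\theta\phi+\psi\in\mathcal Y$ such that $\psi=0$ for $x+t\geq1$. In particular, $\varphi(1,\cdot)=\theta$. Moreover, if $\omega\geq0$, $\zeta''=(A^\flat+\omega^2)\zeta$ and $\zeta(0)=\zeta'(1)=0$, then
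\begin{equation}\label{test}
-\int_\Omega\partial_t\psi(x,0)\zeta(x)\dd x=\int_{D_2}S\,\zeta(x)\cosh(\omega t)\dd x\dd t.
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi$ solve $\Box\psi+A^\flat\psi=S$, with the boundary conditions of \eqref{adj} and zero data at time $T$. By finite speed of propagation, $\psi=0$ for $x+t\geq1$. Hence $\Box\psi+A\psi=S=-(\Box+A)(\theta\phi)$. The function $m(t)=\int_\Omega\psi\zeta\dd x$ satisfies $m''-\omega^2m=\int_\Omega S\zeta\dd x$ and vanishes for $t\geq1$. Multiplying by $\cosh(\omega t)$ and integrating gives \eqref{test}.
\end{proof}

\subsection{Bounded potentials}

\begin{proof}[Proof of the lower bound in Theorem \ref{th1}]
All constants in this proof are absolute. Let $\lambda=\sqrt M$ be large and $\mu=\lambda-1$. We take
\[
\theta(t)=\frac1{\cosh(\sqrt\lambda\,(t-1))},\qquad\text{so that}\quad|\alpha_2|\leq\lambda,\quad\|\theta\|^2_{L^2(\mathbb R)}=2\lambda^{-1/2}.
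\]
By the intermediate value theorem, there is $\delta$ with $\pi/2<\mu\delta<3\pi/4$ and $\cot(\mu\delta)=-\tanh(\mu(1-\delta))$. We can thus define $\phi\in\mathcal C^1([0,1])$ as $\cosh(\mu(1-x))$ on $[\delta,1]$ and as a positive multiple of $\sin(\mu x)$ on $[0,\delta]$. Then $0\leq\phi\leq Ce^\lambda$, with $\alpha_1=\mu^2$ for $x>\delta$ and $\alpha_1=-\mu^2$ for $x<\delta$.

We apply Lemma \ref{glue} with $A^\flat=-\lambda^2$. Since $\mu^2+\lambda\leq\lambda^2$, we have $|A|\leq M$ and $0\leq S\leq2\lambda^2\phi$. Also, $S\geq\lambda^2\theta\phi$ in $D_2\cap\{x>\delta\}$. In \eqref{test}, we choose
\[
\zeta_n(x)=\frac{\sin(k_nx)}{k_n},\qquad\omega_n=\sqrt{\lambda^2-k_n^2}\in[\mu,\lambda],\qquad\text{for }0<k_n=(n+\tfrac12)\pi\leq\sqrt\lambda.
\]
On the square $\{3<\mu x<4<\mu(1-t)<5\}\subset D_2$, whose area is $\mu^{-2}$, we have
\[
S\geq c\lambda^2e^\lambda,\qquad\zeta_n\geq c/\lambda,\qquad\cosh(\omega_nt)\geq ce^\lambda.
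\]
The integrand on the right of \eqref{test} is nonnegative for $x\leq\lambda^{-1/2}$. For $x>\lambda^{-1/2}$, its absolute value is at most $2\lambda^2e^{2\lambda-\sqrt\lambda}$. For large $\lambda$, we deduce that
\[
\Big|\int_\Omega\partial_t\psi(\cdot,0)\zeta_n\dd x\Big|\geq c\lambda^{-1}e^{2\lambda}.
\]
This holds for at least $\sqrt\lambda/4$ indices $n$, and the functions $\sqrt2\,\zeta_n$ are orthonormal in $H^1_{(0)}(\Omega)$. Bessel's inequality gives $\|\partial_t\psi(\cdot,0)\|^2_{H^{-1}_{(0)}}\geq c\lambda^{-3/2}e^{4\lambda}$. The remaining part $\theta'(0)\phi$ of $\varphi_1$ has norm $O(\sqrt\lambda\,e^\lambda)$. Therefore
\[
\Cobs(T,A)\geq\frac{\|\varphi_1\|^2_{H^{-1}_{(0)}}}{\|\theta\|^2_{L^2(\mathbb R)}}\geq c\,\frac{e^{4\lambda}}\lambda.\qedhere
\]
\end{proof}

\subsection{Potentials measured in $L^p(Q_T)$}

We use the profile that minimizes the lowest eigenvalue of a Schr\"odinger operator on the line under an $L^p$ constraint, found by Keller \cite{Kel}:
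\[
W(z)=p'\cosh^{-2}\Big(\frac z{p-1}\Big),\qquad\Theta(z)=\cosh^{-(p-1)}\Big(\frac z{p-1}\Big).
\]
We only need the following facts. They come from differentiation and from $\int_{\mathbb R}\cosh^{-2p}=2^{2p-1}\Gamma(p)^2/\Gamma(2p)$:
\begin{equation}\label{keller}
\Theta''=(1-W)\Theta,\qquad|\Theta'|\leq\Theta\leq2^{p-1}e^{-|z|},\qquad\int_{\mathbb R}W^p\dd z=\frac{2^{2p-1}}{L_p}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th2}(ii)]
Fix $\varepsilon>0$. Here the constants may depend on $p$, $T$ and $\varepsilon$.

\emph{Step 1: the profile in $x$.} By \eqref{keller}, the quadratic form $\int_{\mathbb R}\big(\chi'^2+(1-(1+\varepsilon)W)\chi^2\big)$ is negative at $\chi=\Theta$. It is therefore negative at some $\chi\in\mathcal C_c^\infty(-R,R)$, for a suitable $R$. For $\lambda>4R$, set
\[
W_\lambda(x)=\lambda^2W(\lambda x-R)\one_{\{\lambda x<2R\}}.
\]
Consider the lowest eigenvalue of $-\partial_{xx}-\nu W_\lambda$ on $\Omega$, with the boundary conditions of \eqref{adj}. It is continuous in $\nu$ and positive for $\nu=0$. The test function $\chi(\lambda x-R)$ shows that it is less than $-\lambda^2$ for $\nu=1+\varepsilon$. We choose $\nu\in(0,1+\varepsilon)$ for which it equals $-\lambda^2$, and let $\phi\geq0$ be the eigenfunction with $\phi(1)=1$. Then $\phi=\cosh(\lambda(1-x))$ for $\lambda x\geq2R$. Gronwall's lemma on the remaining interval gives $\phi+|\phi'|/\lambda\leq Ce^\lambda$ in $\Omega$.

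\emph{Step 2: the initial data.} We apply Lemma \ref{glue} with $\theta(t)=\Theta(\lambda(t-1))$ and $A^\flat=-\nu W_\lambda$. Then
\[
A^\sharp=\lambda^2W(\lambda(t-1))-\nu W_\lambda(x),\qquad S=\lambda^2W(\lambda(t-1))\,\theta\phi\,\one_{D_2}\geq0.
\]
In \eqref{test}, take $\zeta=\phi$ and $\omega=\lambda$. The integrand is nonnegative, and the square $\{2R<\lambda x<3R<\lambda(1-t)<4R\}$ contributes at least $ce^{3\lambda}$. Since $\|\phi\|_{H^1_{(0)}}\leq C\lambda e^\lambda$ and $\|\theta'(0)\phi\|_{L^2}\leq C\lambda$, we get
\[
\|\varphi_1\|_{H^{-1}_{(0)}}\geq c\lambda^{-1}e^{2\lambda}\qquad\text{for large }\lambda.
\]

\emph{Step 3: truncation of the potential.} We keep these initial data and first replace $A$ by $0$ for $t>2$. The trace on $(0,2)$ is still $\theta$. The state at time $2$ is $(\theta(2)\phi,\theta'(2)\phi)$, whose norm in $\HH$ is at most $C\lambda$. By \eqref{trace} for the free equation, the trace then has norm at most $C\lambda$ in $L^2(0,T)$.

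Next, we replace the potential by $0$ in $\{t>T-1+x\}$. By finite speed of propagation, this does not affect the trace on $(0,T)$. The resulting potential $A_\lambda$ thus satisfies
\[
\Cobs(T,A_\lambda)\geq c\lambda^{-4}e^{4\lambda}.
\]
The term $W_\lambda$ is now present only for $t<\min(T,3)-1+2R/\lambda$. Using \eqref{keller} and $|s_1-s_2|^p\leq s_1^p+s_2^p$ for $s_1,s_2\geq0$, we find
\[
\|A_\lambda\|^p_{L^p(Q_T)}\leq(1+\varepsilon)^p\Big(\min(T,3)+\frac{2R}\lambda\Big)\frac{(2\lambda)^{2p-1}}{L_p}.
\]
Given a large $M$, define $\lambda$ by $(1+\varepsilon)^{p+1}\min(T,3)(2\lambda)^{2p-1}=L_pM^p$. Then $\|A_\lambda\|_{L^p(Q_T)}\leq M$, so $\ln\mathfrak C_p(T,M)\geq4\lambda-O(\ln\lambda)$. We let $M\to\infty$ and then $\varepsilon\to0$.
\end{proof}

This also shows that $L_p$ is the best constant in Proposition \ref{wendroff} when $p\geq2$. Indeed, a smaller one would lower $\kappa_p$ in Theorem \ref{th2}(i).

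\begin{proof}[Proof of Theorem \ref{th2}(iii)]
Let $0<\varepsilon<1/4$. By \eqref{trace}, there is a solution $\varphi^\sharp$ of \eqref{adj} with $A=B=0$ whose trace on $(0,2)$ is $2\cdot\one_{(1-2\varepsilon,1)}$. Its trace on $(0,T)$ has norm at most $C_T\sqrt\varepsilon$. In $D_2$, it is the indicator function of $\{1/2<\xi<1/2+\varepsilon\}$. Set
\[
\Sigma=\{1/2<\xi<1/2+\varepsilon,\ 0<\eta<1/4\}\subset D_2,\qquad m=M\varepsilon^{-1/p},\qquad A=-m\one_\Sigma.
\]
Then $A$ is bounded and $\|A\|_{L^p(Q_T)}\leq M$. Let $\psi$ solve $\Box\psi+A\psi=m\one_\Sigma$, with the boundary conditions of \eqref{adj} and zero data at time $T$. It vanishes for $x+t\geq1$. Hence $\varphi=\varphi^\sharp+\psi$ solves \eqref{adj} with $B=0$ and has the same trace as $\varphi^\sharp$.

In $D_2$, we have $\psi=m\G_2(\one_\Sigma(1+\psi))$, and iteration gives $\psi\geq m\G_2\one_\Sigma$. In particular, $\varphi_0(x)\geq m\varepsilon(1-x)/2$ for $1/2<x<1$. Therefore $\Cobs(T,A)\geq c_TM^2\varepsilon^{1-2/p}$, which tends to infinity as $\varepsilon\to0$ when $p<2$.
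\end{proof}

\section{Applications to controllability}\label{s5}

\subsection{Controllability of the linear wave equation}

As in \cite{Cla}, we measure a state-control pair by $\mathcal J(y,v)=\|y\|^2_{L^2(Q_T)}+\|v\|^2_{L^2(0,T)}$. The next statement is the usual duality between observation and control.

\begin{proposition}\label{cost}
Let $T\geq2$, $A\in L^2(Q_T)$ and $G=0$. Every $(u_0,u_1)\in\VV$ can be steered to rest at time $T$ in \eqref{lin}. If $\mathcal J_*(u_0,u_1)$ is the infimum of $\mathcal J$ over the pairs that do so, then
\[
\sup_{\|(u_0,u_1)\|_{\VV}=1}\mathcal J_*(u_0,u_1)=\Cobs(T,A).
\]
\end{proposition}

\begin{proof}
By Theorem \ref{th2}(i), $\Cobs=\Cobs(T,A)$ is finite. By \eqref{obs}, the right-hand side of \eqref{green} is a linear form of $(g,B)$ with norm at most $\Cobs^{1/2}\|(u_0,u_1)\|_{\VV}$. It can therefore be written as $\int_{Q_T}zB-\int_0^Tgv$, with $\mathcal J(z,v)\leq\Cobs\|(u_0,u_1)\|^2_{\VV}$. Let $y$ be the backward solution with control $v$ and zero data at time $T$, and write \eqref{green} for $y$. Since $\varphi_0$, $\varphi_1$ and $B$ are arbitrary, comparison of the two identities shows that $y=z$ and that $y$ starts from $(u_0,u_1)$. This proves one inequality. The other follows from \eqref{green} and the Cauchy--Schwarz inequality.
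\end{proof}

\subsection{Proof of Theorem \ref{th3} by a fixed-point argument}

We follow the linearization of \cite{Zua,Cla}. Let $\vartheta=1/(2-1/p)$.

\emph{Step 1: the linear estimate.} Estimate \eqref{energy} remains true for $A\in L^p(Q_T)$, with $\|A\|_{L^p}^\vartheta$ in place of $\|A\|_\infty^{1/2}$ and constants depending on $T$ and $p$. To see this for $p<\infty$, write $y=y^0-\mathcal D(Ay)$, where $y^0$ solves \eqref{lin} with $A=0$. Each backward light cone, cut at $t=0$, lies in a square of side $T$ in the coordinates $(\xi,\eta)$. We iterate and apply Proposition \ref{wendroff} to the reflected extension of $|A|$, restricted to this cone. This gives $\|y\|_\infty\leq\|y^0\|_\infty\exp(C\|A\|^\vartheta_{L^p})$. It then suffices to treat $Ay\in L^2(Q_T)$ as a source term in \eqref{energy}.

Now fix the data, the target and $G=-hf(0)$. Take the backward solution with source $G$, zero control and final state $(z_0,z_1)$. Add to it the trajectory of Proposition \ref{cost} that corrects its initial state to $(u_0,u_1)$. By Theorems \ref{th1} and \ref{th2}, we obtain a solution of \eqref{lin} that reaches the target and satisfies
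\begin{equation}\label{ctrl}
\|y\|_\infty+\|v\|_{L^2(0,T)}\leq C_1\exp\big(C_0\|A\|^\vartheta_{L^p}\big),
\end{equation}
where $C_0=C_0(T,p)$ and $C_1$ does not depend on $A$.

\emph{Step 2: the fixed point.} Choose $\beta$ such that $\gamma:=C_0(\beta\|h\|_{L^p})^\vartheta<1$. The function $\widehat f(r)=(f(r)-f(0))/r$ extends continuously to $\mathbb R$. By \eqref{H}, $|\widehat f(r)|\leq C_f+\beta\ln^{1/\vartheta}(1+|r|)$. Let $\mathcal B_R$ be the closed ball of radius $R$ in $\mathcal C^0(\overline{Q_T})$. For $z\in\mathcal B_R$ and $A=h\widehat f(z)$, the right-hand side of \eqref{ctrl} is at most $C_2(1+R)^\gamma$, with $C_2$ independent of $R$ and $z$. We fix $R$ so large that this is at most $R$.

Let $\mathcal K(z)$ be the set of $y\in\mathcal B_R$ that solve \eqref{lin} with this $A$, for some control with $\|v\|_{L^2}\leq R$, and reach the target. It is nonempty and convex. The sources $G-Ay$ are bounded in $L^2(Q_T)$. Hence all the sets $\mathcal K(z)$ lie in one bounded subset of $\mathcal Y$, which is relatively compact in $\mathcal C^0(\overline{Q_T})$.

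The graph of $\mathcal K$ is closed. Indeed, if $z_n\to z$ and $y_n\to y$ uniformly, with $y_n\in\mathcal K(z_n)$, the sources converge in $L^2(Q_T)$ and a subsequence of the controls converges weakly. We can then pass to the limit in the linear equation and in the final condition.

By the Bohnenblust--Karlin theorem \cite{BK}, a set-valued self-map of a closed convex subset of a Banach space has a fixed point if it has nonempty convex values, a closed graph and a relatively compact range. Any $y\in\mathcal K(y)$ is a controlled solution of \eqref{nl}. \qed

\section{Conclusion and perspectives}\label{s6}

For bounded potentials, the worst observability constant results from two successive amplifications, each of exponential size $e^{\sqrt M}$ in amplitude. The first is sidewise, across $D_1$, and the second is backward in time, across $D_2$. Under an $L^p$ constraint with $2\leq p<\infty$ and $T=2$, the same mechanism gives the exact rate, with a potential concentrated near two segments. We end with three questions.

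\begin{enumerate}
\item \textbf{Longer times for finite $p$.} When $T>2$, our example uses part of its $L^p$ norm after time $1$ to keep the observation small. This accounts for the factor $\min(T,3)$ in Theorem \ref{th2}(ii). We do not know the exact coefficient in this case.
\item \textbf{Time-independent potentials.} The upper bounds apply to them, but all the potentials of Section \ref{s4} depend on time. The best coefficient in this smaller class is not determined here.
\item \textbf{Higher dimensions.} Both the sidewise formula and Proposition \ref{wendroff} rely on the factorization $\Box=\partial_\xi\partial_\eta$, so a different method would be needed.
\end{enumerate}

\begin{thebibliography}{EIMO26}

\bibitem[BB61]{BB} E.~F. Beckenbach and R.~Bellman. \emph{Inequalities}. Springer, Berlin, 1961.

\bibitem[BCW26]{BCW} R.~M. Balan, L.~Chen and J.~Wang. Exact exponential growth for one-dimensional wave equations with time-dependent potentials. arXiv:2611.38873, 2026.

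\bibitem[BK50]{BK} H.~F. Bohnenblust and S.~Karlin. On a theorem of Ville. In \emph{Contributions to the Theory of Games}, Ann. of Math. Studies 24, pages 155--160. Princeton University Press, 1950.

\bibitem[Bli30]{Bli} G.~A. Bliss. An integral inequality. \emph{J. London Math. Soc.}, 5:40--46, 1930.

\bibitem[CKL02]{CKL} P.~Cannarsa, V.~Komornik and P.~Loreti. One-sided and internal controllability of semilinear wave equations with infinitely iterated logarithms. \emph{Discrete Contin. Dyn. Syst.}, 8:745--756, 2002.

\bibitem[Cla24]{Cla} S.~Claret. An observability estimate for the wave equation and applications to the Neumann boundary controllability for semi-linear wave equations. arXiv:2409.07214, 2024.

\bibitem[DZZ08]{DZZ} T.~Duyckaerts, X.~Zhang and E.~Zuazua. On the optimality of the observability inequalities for parabolic and hyperbolic systems with potentials. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 25:1--41, 2008.

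\bibitem[EIMO26]{EIMO} S.~Ervedoza, A.~Imba, A.~Mercado and A.~Osses. Carleman estimates for the 1d wave equation with BV speeds and applications to inverse problems. arXiv:2612.38094, 2026.

\bibitem[Kel61]{Kel} J.~B. Keller. Lower bounds and isoperimetric inequalities for eigenvalues of the Schr\"odinger equation. \emph{J. Math. Phys.}, 2:262--266, 1961.

\bibitem[Yax26]{Yax} A.~Yax. Uniform controllability for the wave equation with large potential. arXiv:2607.11702, 2026.

\bibitem[Zua93]{Zua} E.~Zuazua. Exact controllability for semilinear wave equations in one space dimension. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 10:109--129, 1993.

\end{thebibliography}

\end{document}
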